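\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\def\mR{\mathbb{R}}
\def\bE{\mathbf{E}}
\def\cE{\mathcal{E}}
\def\cR{\mathcal{R}}
\def\cT{\mathcal{T}}
\def\re{\mathrm{e}}
\def\rd{\mathrm{d}}
\def\rT{\mathrm{T}}
\def\wh{\widehat}
\def\eps{\varepsilon}
\DeclareMathOperator{\sinc}{sinc}
\DeclareMathOperator{\dist}{dist}

\title{Spectral Limits of Optimal Time Discretisation\\ for Stable Linear Stochastic Differential Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies how much accuracy a well chosen time grid can guarantee in the strong approximation of a linear stochastic differential equation (SDE) with additive noise and a Hurwitz dynamics matrix $A$. We consider the least terminal mean-square error attainable from $N$ values of the Wiener process, relative to the invariant variance, in the worst case over the dispersion matrix, the error weight and the horizon. For every such $A$ and every $N$, this error is within absolute constant factors of $\min(1,L^2/N^2)$. Here, $L$ is the area under the nonincreasing envelope of the group delay of an all-pass filter associated with $A$. For $n$ distinct real eigenvalues, $L=\pi n$ however stiff the system is. The upper bound is delivered by an explicit grid, and the lower bound holds for adaptive methods. If the degree $d$ of the minimal polynomial of $A$ grows, the spectrum stays in a fixed sector about the negative real axis, and the stiffness ratio is $\re^{o(d)}$, we find the error up to a factor $1+o(1)$, uniformly in $N$. It decreases linearly until $N\approx0.429L$ and then follows the curve $1-\sinc^2(L/(2N))$. In this regime, the worst-case coefficient in the $1/3$ power law is asymptotic to $L^2/12$.
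\end{abstract}

\noindent\emph{Keywords:} linear stochastic differential equation, grid optimisation, lower error bound, stiffness, group delay, exponential sum, Bernstein inequality.

\section{Introduction}

A strong numerical solution of an SDE sees the driving Wiener process at finitely many times, and its accuracy depends on where these times are placed. For a fixed equation and a number $N\to+\infty$ of observations, this dependence is well understood. The theory goes back to sampling designs for correlated errors [\cite{SY,R}] and to the lower bounds of [\cite{CC}]. For scalar SDEs, the optimal grid density was found in [\cite{CH}], and sharp constants for adaptive methods were obtained in [\cite{MG}]. Nonuniform discretisation of stochastic heat equations is treated in [\cite{MGR}].

Our starting point is [\cite{V}], where a Kalman filter for a multivariable linear SDE leads to a $1/3$ power law for the best grid density and to the least coefficient of $N^{-2}$ in the terminal mean-square error. In the Ornstein--Uhlenbeck example of that paper, the coefficient never exceeds $9/16$ of the invariant variance. Grid optimisation thus removes both the decay rate and the horizon from the error bound. We ask how far this extends to multivariable systems, and what can be guaranteed at a finite $N$. The fine-grid limit does not settle the matter, since it is taken for one system at a time. The Markov-type inequalities for exponential sums in [\cite{N,BE,E}] do apply at finite $N$, but they give a relative error bound of order $(T\sum_j|\lambda_j|/N)^2$, which grows with the horizon $T$ and the eigenvalues $\lambda_j$.

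Section~\ref{problem} defines the worst-case relative error, and Section~\ref{delay} introduces a spectral quantity $L$. In Section~\ref{upper}, a weighted Bernstein inequality produces a grid with relative error at most $CL^2/N^2$ for every stable system. Section~\ref{lower} gives a matching lower bound of order $\min(1,L^2/N^2)$, for every stable dynamics matrix and all adaptive methods. Section~\ref{sinc} contains the main result: the asymptotically exact error curve, over the whole range of $N$, for systems of high order with a sectorial spectrum and subexponential stiffness. The examples in Section~\ref{examples} show that neither of these two hypotheses can be dropped, and Section~\ref{conc} concludes.

\section{Linear SDEs and worst-case relative error}
\label{problem}

Let $X$ be an $\mR^n$-valued process governed by
\begin{equation}
\label{SDE}
 \rd X_t=AX_t\,\rd t+B\,\rd W_t,
\end{equation}
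where $A\in\mR^{n\times n}$ is Hurwitz, $B\in\mR^{n\times m}$, and $W$ is a standard Wiener process in $\mR^m$ independent of $X_0$. The error of an estimate $\wh X$ of $X_T$ is $\bE|\sqrt M(X_T-\wh X)|^2$, where $M$ is a real positive semi-definite weighting matrix. We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|_I$ for the $L^2$ norm on an interval $I$, and $\|\cdot\|$ for the $L^2$ norm on the whole domain of a function. The letters $c,C$ denote positive absolute constants. Put
\[
 g(t):=\sqrt M\re^{tA}B,\quad t\ge0,\qquad
 V(g,I):=\min_{b}\int_I|g(t)-b|^2\,\rd t .
\]
Then $\|g\|^2=\mathrm{Tr}(MG_\infty)$ is the weighted invariant variance, where $G_\infty$ is the infinite-horizon controllability Gramian of $(A,B)$. The functional $\sqrt{V(\cdot,I)}$ is a seminorm, $V(g,\cdot)$ is superadditive over nonoverlapping subintervals, and, for bounded $I$,
\begin{equation}
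\label{double}
 V(g,I)=\frac1{2|I|}\iint_{I^2}|g(t)-g(s)|^2\,\rd s\,\rd t .
\end{equation}

An \emph{adaptive method} evaluates $W$ at times in $(0,T]$ which are chosen one after another, in any order, as measurable functions of $X_0$, an independent random seed and the values already seen. It stops by a rule of the same kind and returns a measurable function $\wh X$ of its data. Its cost is the expected number of evaluations. Given the data, $W$ consists of independent Brownian bridges between neighbouring evaluation times, followed by a free Wiener process. This standard fact follows by induction on the number of evaluations; cf.\ [\cite{MG}]. Since $\sqrt M(X_T-\re^{TA}X_0)=\int_0^Tg(T-t)\,\rd W_t$, we obtain
\begin{equation}
\label{cells}
 \bE|\sqrt M(X_T-\wh X)|^2\ge\bE\sum_IV(g,I),
\end{equation}
where the cells $I$ are cut out of $[0,T]$ by the reflected evaluation times $T-t$.

For a deterministic grid $0=t_0<\dots<t_N=T$ and the conditional mean, (\ref{cells}) is an equality, and its value is the Kalman filter error $\cT_N$ of [\cite{V}]. By restriction to $[0,T]$ and reflection, a partition of $[0,+\infty)$ into $N$ cells therefore gives a grid of at most $N$ steps with $\cT_N\le\sum_IV(g,I)\le\|g\|^2$.

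We study the worst-case relative error
\begin{equation}
\label{RN}
 \cR_N(A):=\sup_{m,B,M,T}\ \inf_{\text{cost}\,\le N}\
 \frac{\bE|\sqrt M(X_T-\wh X)|^2}{\mathrm{Tr}(MG_\infty)},
\end{equation}
where systems with $g=0$ are excluded. The method may depend on all the parameters. Our upper bounds use deterministic grids and our lower bounds cover adaptive methods, so the theorems hold with either class in the infimum.

For a fixed system and horizon, the $1/3$ power law takes the form
\begin{equation}
\label{third}
 \lim_{N\to+\infty}N^2\inf_{\text{grids}}\cT_N=\frac1{12}\Big(\int_0^T|g'(t)|^{2/3}\,\rd t\Big)^3 .
\end{equation}
Indeed, by Theorem~2 of [\cite{V}], the quantile grids of a continuous probability density $\psi>0$ satisfy $N^2\cT_N\to\frac1{12}\int_0^T|g'(T-t)|^2\psi(t)^{-2}\rd t$. Taking $\psi(t)$ proportional to $|g'(T-t)|^{2/3}+\eps$ and letting $\eps\to0$ gives the upper bound in (\ref{third}). For the lower bound, split $[0,T]$ into finitely many intervals on each of which $g'$ is within $\eps$ of a constant $b$. By (\ref{double}), their subintervals satisfy $12V(g,I)\ge(|b|-\eps)_+^2|I|^3$, and it remains to apply H\"older's inequality and let $\eps\to0$. The multivariable counterpart of the constant $9/16$ is thus
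\begin{equation}
\label{kappa}
 \kappa(A):=\sup_{m,B,M}\frac1{12\|g\|^2}\Big(\int_0^{+\infty}|g'(t)|^{2/3}\,\rd t\Big)^3 .
\end{equation}

\section{Group delay and exponential sums}
\label{delay}

Let $\lambda_j=-a_j+i\omega_j$, $j=1,\dots,d$, be the roots of the minimal polynomial of $A$, counted with multiplicity. They define an all-pass transfer function and its \emph{group delay}:
\[
 \Theta(z):=\prod_{j=1}^d\frac{z+\overline\lambda_j}{z-\lambda_j},\qquad
 \tau(\omega):=-\frac{\rd}{\rd\omega}\arg\Theta(i\omega)=\sum_{j=1}^d\frac{2a_j}{|i\omega-\lambda_j|^2}.
\]
The function $\tau$ is even because $A$ is real. The quantity which governs (\ref{RN}) is
\begin{equation}
\label{L}
 L:=\int_0^{+\infty}\tau^*(\omega)\,\rd\omega,\qquad \tau^*(\omega):=\max_{\nu\ge\omega}\tau(\nu).
\end{equation}
Like $\cR_N$ and $\kappa$, it is invariant under time scaling. Since $\int_0^{+\infty}\tau=\pi d$, and the envelope of a sum is at most the sum of the envelopes,
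\begin{equation}
\label{Lbounds}
 \pi d\le L\le\pi d+\sum_{j=1}^d\frac{|\omega_j|}{a_j}.
\end{equation}
In particular, $L=\pi d$ for a real spectrum. The picture behind the proofs is that the system can sustain an oscillation of frequency $\omega$ for a time $\tau(\omega)$. A grid has to resolve the highest frequency present at each time, and $L$ is the time integral of that frequency.

The entries of $g$ belong to the $d$-dimensional complex space
\[
 \cE:=\Big\{f:\ \prod_{j=1}^d\Big(\frac{\rd}{\rd t}-\lambda_j\Big)f=0\Big\}\subset L^2(0,+\infty).
\]
Conversely, any finite family in $\cE$ can be realised with a scalar noise.

\begin{lem}
\label{real}
For any $f_1,\dots,f_r\in\cE$, there are $B\in\mR^n$ and a weighting matrix $M$ such that $\|g\|^2=\sum_k\|f_k\|^2$ and $V(g,I)=\sum_kV(f_k,I)$ for all bounded intervals $I$.
\end{lem}
\begin{proof}
Choose a real vector $B$ whose minimal polynomial with respect to $A$ has degree $d$. The entries of $\re^{tA}B$ then span $\cE$, so that $f_k(t)=c_k\re^{tA}B$ for some complex rows $c_k$. The matrix $M:=\mathrm{Re}\sum_kc_k^*c_k$ satisfies $x^\rT Mx=\sum_k|c_kx|^2$ for $x\in\mR^n$. Both identities follow, the second through (\ref{double}).
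\end{proof}

Let $\wh v(z):=\int\re^{-zt}v(t)\,\rd t$ denote the Laplace transform. A function is orthogonal to $\cE$ precisely when its transform vanishes at the zeros $-\overline\lambda_j$ of $\Theta$, with multiplicity, that is, belongs to $\Theta H^2$. Here, $H^2$ is the Hardy space of the right half-plane [\cite{G}]. Hence, for $v\in L^2(0,+\infty)$,
\begin{equation}
\label{dist}
 \dist(v,\cE)=\|\Pi(\overline\Theta\,\wh v)\|,
\end{equation}
where $\Pi$ is the orthogonal projection of $L^2(i\mR,\rd\omega/2\pi)$ onto $H^2$. For $z=-\alpha+i\omega$ with $\alpha>0$, this gives the M\"untz--Sz\'asz distance formula [\cite{BE}], which we record together with an elementary identity:
\begin{equation}
\label{szasz}
 \dist(\re^{z\,\cdot},\cE)=\frac1{\sqrt{2\alpha}\,|\Theta(z)|},\qquad
 |z+\overline\lambda_j|^2-|z-\lambda_j|^2=4\alpha a_j .
\end{equation}
The identity implies that
\begin{equation}
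\label{Theta}
 \alpha\sum_{j=1}^d\frac{2a_j}{|z+\overline\lambda_j|^2}\le\ln|\Theta(z)|\le\alpha\sum_{j=1}^d\frac{2a_j}{|z-\lambda_j|^2}.
\end{equation}

Finally, $\cE$ is invariant under left shifts, and hence under the averaging
\[
 (v\star\gamma)(t):=\int_0^{+\infty}v(t+u)\gamma(u)\,\rd u,\qquad t\ge0 .
\]
For a smooth, exponentially decaying kernel with $\gamma(0)=0$ and any $v\in L^2(0,+\infty)$,
\begin{equation}
\label{star}
 \|v\star\gamma\|\le\|v\|\,\|\gamma\|_{L^1},\qquad
 |v\star\gamma|\le\|v\|\,\|\gamma\|,\qquad
 |(v\star\gamma)'|\le\|v\|\,\|\gamma'\|.
\end{equation}

\section{Weighted Bernstein inequality and a spectral grid}
\label{upper}

The energy of $f$ at frequencies comparable to $\Omega>0$ will be measured by
\begin{equation}
\label{band}
 [f]_\Omega^2:=\frac1{2\pi}\int_\mR\frac{\Omega^2\omega^2}{(\Omega^2+\omega^2)^2}|\wh f(i\omega)|^2\,\rd\omega,
 \qquad\text{so that}\qquad
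 \int_0^{+\infty}[f]_\Omega^2\frac{\rd\Omega}\Omega=\frac12\|f\|^2 .
\end{equation}
The next lemma gives a time after which the elements of $\cE$ oscillate no faster than at rate $\Omega$. Its logarithmic region is borrowed from the theory of differentiable semigroups [\cite{P}], and its use of the Cauchy--Green formula follows [\cite{D}].

\begin{lem}
\label{smooth}
Let $\Omega,\sigma>0$, $s\ge0$ and $K\ge1$. Suppose $\Theta$ has no poles in
\[
 U:=\{z=-\alpha+i\omega:\ \alpha\ge0,\ |z|\ge\Omega\re^{\sigma\alpha}\}
\]
and $|\Theta(z)|\le K\re^{s\alpha}$ on $U$. Then, for all $f\in\cE$ and integers $p\ge1$,
\begin{equation}
\label{smoothing}
 \|f^{(p)}\|_{[s+2(p+1)\sigma,+\infty)}\le(8p+20)K\Omega^p[f]_\Omega .
\end{equation}
\end{lem}
\begin{proof}
We first show that, for all $p\ge0$,
\begin{equation}
\label{first}
 \|f^{(p)}\|_{[s+2p\sigma,+\infty)}\le(2p+5)K\Omega^p\|f\|.
\end{equation}
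The case $p=0$ is trivial. For $p\ge1$, put $s':=s+2p\sigma$ and
\[
 \chi(z):=\min\big(1,(\Omega\re^{\sigma\alpha}/|z|)^{2p}\big).
\]
This function is locally Lipschitz in the closed left half-plane and equals $1$ outside $U$, in particular near the poles of $\wh f$. For $t>0$, the value $f^{(p)}(t+s')$ is the sum of the residues of $Q(z):=z^p\re^{z(t+s')}\wh f(z)$. Since $\chi Q=O(|z|^{-p-1})$, the Cauchy--Green formula on large half-discs yields
\begin{equation}
\label{green}
 f^{(p)}(t+s')=\frac1{2\pi}\int_\mR(\chi Q)(i\omega)\,\rd\omega
 -\frac1{2\pi}\int_0^{+\infty}\!\!\int_\mR(2Q\,\overline\partial\chi)(-\alpha+i\omega)\,\rd\omega\,\rd\alpha .
\end{equation}
As $|\omega|^p\chi(i\omega)\le\Omega^p$, the first term has $L^2$ norm in $t$ at most $\Omega^p\|f\|$ by Plancherel's theorem.

The rational function $\Gamma:=\wh f/\Theta$ is strictly proper, has its poles in the right half-plane, and satisfies $|\Gamma|=|\wh f|$ on $i\mR$. Its norm in $L^2(\rd\omega/2\pi)$ on each line $\mathrm{Re}\,z=-\alpha$ is therefore at most $\|f\|$. The second integrand in (\ref{green}) equals $\re^{zt}\mu(z)\Gamma(z)$, where $\mu:=2z^p\re^{zs'}\Theta\,\overline\partial\chi$ vanishes outside $U$. On $U$, we have $2|\overline\partial\chi|=|\nabla\chi|\le2p(\sigma+1/|z|)\chi$, whence
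\[
 |\mu(z)|\le2pK\Omega^p\Big(\sigma+\frac1{|z|}\Big)\Big(\frac\Omega{|z|}\Big)^p
 \le2pK\Omega^p\Big(\sigma\re^{-p\sigma\alpha}+\frac{\Omega^p}{\max(\Omega,\alpha)^{p+1}}\Big).
\]
The integral of the right-hand side over $\alpha>0$ is $(2p+4)K\Omega^p$. Plancherel's theorem on each line and Minkowski's inequality in $\alpha$ now give (\ref{first}).

Next, put $v:=f'\star(u\re^{-\Omega u})\in\cE$, so that $f'=\Omega^2v-2\Omega v'+v''$. The function $v$ is the restriction to $t>0$ of a function with Fourier transform $i\omega(\Omega-i\omega)^{-2}\wh f(i\omega)$, and hence $\Omega\|v\|\le[f]_\Omega$. Applying (\ref{first}) to the three terms of $f^{(p)}=\Omega^2v^{(p-1)}-2\Omega v^{(p)}+v^{(p+1)}$ proves (\ref{smoothing}).
\end{proof}

By summation over the entries, (\ref{smoothing}) also holds for $g$. Now define
\begin{equation}
\label{w}
 \vartheta(\nu):=36\int_\nu^{+\infty}\tau^*(\omega)\frac{\rd\omega}\omega,\qquad w:=\vartheta^{-1}.
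\end{equation}
The function $\vartheta$ and its inverse $w$ are decreasing bijections of $(0,+\infty)$, and $\int_0^{+\infty}w=\int_0^{+\infty}\vartheta=36L$ by Fubini's theorem.

\begin{thm}
\label{th:upper}
For any Hurwitz matrix $A$ and all $f\in\cE$,
\begin{equation}
\label{bern}
 \|f'/w\|\le56\re\,\|f\|.
\end{equation}
Moreover, divide $[0,+\infty)$ into $N$ cells with equal integrals of $w$. The resulting grid satisfies
\begin{equation}
\label{up}
 \cT_N\le C\frac{L^2}{N^2}\,\mathrm{Tr}(MG_\infty)
\end{equation}
for all $N\ge1$ and all $B$, $M$, $T$.
\end{thm}
\begin{proof}
Fix $\nu>0$ and let $\Omega:=2\nu$ and $\sigma:=\vartheta(\nu)/4$. We check the hypothesis of Lemma~\ref{smooth} with $s=0$ and $K=\re$. Let $z=-\alpha+i\omega\in U$, where $\omega\ge0$ by symmetry, and put $r:=|z|$. Then $\sigma\alpha\le\ln(r/2\nu)$, while the monotonicity of $\tau^*$ gives $\tau^*(r/2)\ln(r/2\nu)\le\vartheta(\nu)/36=\sigma/9$. Therefore,
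\[
 \alpha\,\tau^*(r/2)\le1/9 .
\]
We also have $|z-ir|\le\sqrt2\,\alpha$. The same geometric inequality, applied to $\lambda_j$ or its conjugate, shows that $\tau(|\lambda_j|)\ge1/a_j$.

If $|\lambda_j|\ge r/2$, it follows that $\alpha\le a_j/9\le|ir-\lambda_j|/9$, and so $|z-\lambda_j|\ge|ir-\lambda_j|/3$. If $|\lambda_j|<r/2$, then $|z-\lambda_j|>r/2>|ir-\lambda_j|/3$. Thus $z$ is not a pole, and (\ref{Theta}) gives $\ln|\Theta(z)|\le9\alpha\tau(r)\le1$.

With $p=1$, Lemma~\ref{smooth} now yields
\[
 \int_{\vartheta(\nu)}^{+\infty}|f'(t)|^2\,\rd t\le(56\re)^2\nu^2[f]_{2\nu}^2 .
\]
Multiply this by $2\nu^{-3}$ and integrate over $\nu>0$. The left-hand side becomes $\|f'/w\|^2$, and (\ref{band}) leads to (\ref{bern}).

For a cell $I=[a,b)$ with $b\le+\infty$, Hardy's inequality and the monotonicity of $w$ give
\begin{equation}
\label{hardy}
 V(g,I)\le\int_I|g(t)-g(b)|^2\,\rd t\le4\int_I(t-a)^2|g'(t)|^2\,\rd t
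 \le4\Big(\int_Iw\Big)^2\|g'/w\|_I^2,
\end{equation}
where $g(+\infty)=0$. Summation over the cells, with $\int_Iw=36L/N$, proves (\ref{up}).
\end{proof}

Weighted Bernstein inequalities for the transforms $\wh f$, with differentiation in frequency, are known from the theory of model spaces [\cite{B}]. In (\ref{bern}), both the derivative and the weight act in time. We have not tried to reduce the constants.

\section{Lower bound for adaptive methods}
\label{lower}

The grid of Theorem~\ref{th:upper} uses neither $B$, nor $M$, nor the observed noise. The following theorem shows that, in the worst case, using them gains at most an absolute factor.

\begin{thm}
\label{th:lower}
For any Hurwitz matrix $A$, there are $B\in\mR^n$, $M$ and $T$, with $g\ne0$, such that for every $N\ge1$, every adaptive method of cost at most $N$ has error at least $c\min(1,L^2/N^2)\,\mathrm{Tr}(MG_\infty)$. Consequently,
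\begin{equation}
\label{two}
 c\min\Big(1,\frac{L^2}{N^2}\Big)\le\cR_N(A)\le C\min\Big(1,\frac{L^2}{N^2}\Big),
 \qquad cL^2\le\kappa(A)\le CL^2 .
\end{equation}
\end{thm}
\begin{proof}
Let $k$ range over the integers for which the block $\Lambda_k:=\{j:2^k\le|\lambda_j|<2^{k+1}\}$ is nonempty. Denote by $\tau_k$ its contribution to $\tau$, and put
\[
 \theta_k:=\max\tau_k,\qquad Y:=\sum_k2^k\theta_k .
\]
Since $\theta_k\ge2/a_j>2^{-k}$ for $j\in\Lambda_k$, there are at most $Y$ blocks. For $\omega\ge2^{k+2}$ and $j\in\Lambda_k$, we have $|i\omega-\lambda_j|\ge\omega|\lambda_j|/2^{k+2}$. Hence $\tau_k(\omega)\le\theta_k\min(1,(2^{k+2}/\omega)^2)$ for all $\omega>0$, which gives $L\le8Y$.

For each block, we find a point $z$, with $\alpha:=-\mathrm{Re}\,z$, such that
\begin{equation}
\label{point}
 2^{k-1}\le|z|\le2^{k+2},\qquad
 \frac2{\theta_k}\le\alpha\le\frac{144}{\theta_k},\qquad
 \dist(\re^{z\,\cdot},\cE)\le\frac{\re^{-4}}{\sqrt{2\alpha}} .
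\end{equation}
If $a_j\le144/\theta_k$ for some $j\in\Lambda_k$, take $z:=\lambda_j$. Otherwise, let $\nu_0\in[0,2^{k+1}]$ maximise $\tau_k$, and put $\nu:=\max(\nu_0,2^{k-1})$. Then $\tau_k(\nu)\ge\theta_k/9$, because $|i\omega-\lambda_j|/|\lambda_j|\in[\frac12,\frac32]$ for $|\omega|\le2^{k-1}$. Take $\alpha:=144/\theta_k$ and $z:=-\alpha+i\nu$. For all $j\in\Lambda_k$, we have $\alpha<a_j<2^{k+1}$, and so $|z+\overline\lambda_j|\le2|i\nu-\lambda_j|$. By (\ref{Theta}), $\ln|\Theta(z)|\ge\alpha\tau_k(\nu)/4\ge4$, and (\ref{szasz}) establishes (\ref{point}).

Let $P$ be the orthogonal projection onto $\cE$. The kernel $\gamma(u):=4\alpha^2u\re^{\overline zu}$ satisfies $\re^{z\,\cdot}\star\gamma=\re^{z\,\cdot}$, $\|\gamma\|_{L^1}=4$ and $\|\gamma'\|^2=4\alpha|z|^2$. By (\ref{star}) and (\ref{point}), the function $f_k:=(P\re^{z\,\cdot})\star\gamma\in\cE$ obeys
\[
 \|f_k\|^2\le8/\alpha\le4\theta_k,\qquad |f_k'(t)-z\re^{zt}|\le\sqrt2\,\re^{-4}|z|,\quad t\ge0 .
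\]
Consider an interval $I\subset[0,\theta_k/144]$ of length $\delta2^{-k}$, with $\delta\le1/64$. On $I$, the function $z\re^{zt}$ has modulus at least $|z|/\re$ and varies by at most $|z|/16$. Thus $|f_k(t)-f_k(s)|\ge|z||t-s|/4$ for $s,t\in I$, and (\ref{double}) gives
\begin{equation}
\label{piece}
 2^kV(f_k,I)\ge\delta^3/768 .
\end{equation}

Realise the family $(2^{k/2}f_k)_k$ by Lemma~\ref{real}, so that $\|g\|^2\le4Y$, and take $T:=\max_k\theta_k$. Let $D_k$ be the set of those $t\ge0$ for which $k$ is the largest index with $t\le\theta_k/144$. These sets are disjoint intervals, possibly empty, and summation of a geometric series gives $\sum_k2^k|D_k|\ge Y/288$. Put
\[
 \delta:=\frac{Y}{576(Y+N)}
\]
and place $\lfloor2^k|D_k|/\delta\rfloor$ disjoint open intervals of length $\delta2^{-k}$ in each $D_k$. Their total number is at least $Y/(288\delta)-Y=Y+2N$. On average, at most $N$ of them contain a reflected evaluation time. By (\ref{cells}), (\ref{piece}) and superadditivity, the error is at least
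\[
 \frac{(Y+N)\delta^3}{768}\ge c\Big(\frac Y{Y+N}\Big)^2\|g\|^2 .
\]
Since $Y\ge L/8$, the first assertion follows. Together with Theorem~\ref{th:upper} and (\ref{third}), it implies (\ref{two}).
\end{proof}

\section{Sinc law for systems of high order}
\label{sinc}

Write $\sinc y:=\sin y/y$ and $\varphi(y):=1-\sinc^2y$, so that
\begin{equation}
\label{pure}
 V(\re^{i\nu\,\cdot},I)=|I|\,\varphi(\nu|I|/2),\qquad \varphi(y)\ge c\min(1,y^2).
\end{equation}
The function $\sin^2y/y=\int_0^1\sin(2yu)\,\rd u$ is strictly concave on $[0,\pi/2]$, and beyond $\pi/2$ it does not exceed its value there. Its maximum over $y>0$ is therefore attained at the root $y_*\approx1.1656$ of $\tan y=2y$ in $(0,\pi/2)$. Define
\begin{equation}
\label{Psi}
 \Psi(y):=\begin{cases}
 1-\sinc^2y,&0<y\le y_*,\\[1mm]
 1-\dfrac{y_*}{y}\sinc^2y_*,&y\ge y_* .
 \end{cases}
\end{equation}
Then $H(y):=y\Psi(y)=y-\max_{0<u\le y}\sin^2u/u$ is convex, $H(0+)=0$ and $H(y)\le y\varphi(y)$. In particular, $\Psi$ is nondecreasing. Also, $y\Psi'(y)/\Psi(y)$ is bounded, so that small relative changes of $y$ cause uniformly small relative changes of $\Psi(y)$.

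\begin{thm}
\label{th:sinc}
Consider a sequence of Hurwitz matrices with $d\to+\infty$ such that, for a fixed $\zeta>0$,
\begin{equation}
\label{hyp}
 a_j\ge\zeta|\lambda_j|\quad\text{for all }j,\qquad
 \rho:=\frac{\max_j|\lambda_j|}{\min_j|\lambda_j|}=\re^{o(d)}.
\end{equation}
Then
\begin{equation}
\label{law}
 \sup_{N\ge1}\Big|\frac{\cR_N(A)}{\Psi(L/(2N))}-1\Big|\to0,\qquad
 \frac{\kappa(A)}{L^2}\to\frac1{12}.
\end{equation}
\end{thm}
\begin{proof}
Rescale time so that $\min_j|\lambda_j|=1$. Fix $0<\eps\le1/4$, and put $q:=1+\eps$ and $\ell:=\ln(2d\rho)$. By (\ref{Lbounds}) and (\ref{hyp}), $\ell=o(L)$. In this proof, the constants in $O(\cdot)$ depend only on $\eps$ and $\zeta$, whereas $C$ remains absolute. The sector condition gives $|i\omega-\lambda_j|\ge\zeta|\omega|$, and hence, for $\omega>0$,
\begin{equation}
\label{sector}
 \tau^*(\omega)\le\min\Big(\frac{2d}\zeta,\frac{2d\rho}{\zeta^2\omega^2}\Big),\qquad
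 |\tau'(\omega)|\le\frac{2\tau(\omega)}{\zeta\omega}.
\end{equation}
Steps 1--3 prove the upper bound for an arbitrary $g$, and Steps 4--5 prove the lower bound.

\smallskip
\emph{Step 1: splitting $g$ into almost band-limited pieces.}
By (\ref{band}), $\sum_{k\in\mathbb Z}[g]_{q^k}^2\le C_\eps\|g\|^2$, where $C_\eps$ depends only on $\eps$. Fix an integer $p\ge1$ with
\begin{equation}
\label{p}
 (8p+20)q^{-p}\sqrt{C_\eps+2}\le\eps .
\end{equation}
In Lemma~\ref{smooth}, take $\sigma:=R_0/\Omega$. The points of $U$ satisfy $|z|\ge\Omega$ and $\alpha\le|z|/R_0$. For a large enough $R_0=R_0(\eps,\zeta)$, this implies $|\omega|\ge\Omega/q$ and $|z-\lambda_j|^2\ge|i\omega-\lambda_j|^2/q$. By (\ref{Theta}), the lemma applies with $K=1$ and $s=q\tau^*(\Omega/q)$. With a constant $R\ge2(p+1)R_0$ to be fixed below, put
\[
 S(\Omega):=q\tau^*(\Omega/q)+R/\Omega,\qquad s_k:=S(q^k),\quad k\in\mathbb Z.
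\]
Then $s_{k-1}-s_k\ge\eps Rq^{-k}$, and
\begin{equation}
\label{derivs}
 \|g^{(j)}\|_{[s_k,+\infty)}\le(8p+20)q^{kj}[g]_{q^k},\qquad 1\le j\le p .
\end{equation}

Divide $[s_k,s_{k-1}]$ into $\lceil1/\eps\rceil$ equal parts. Let $Z_k$ be the part with the least integral of $|g|^2$, let $c_k$ be its midpoint, and put $J_k:=[c_k,c_{k-1}]$. We have $|Z_k|\ge\eps^2Rq^{-k}/2$. Hence, for a large enough $R=R(\eps,\zeta)\ge1$, there are smooth functions $0\le\phi_k\le1$, equal to $1$ on $J_k$ and supported in $Z_k\cup J_k\cup Z_{k-1}$, with $|\phi_k^{(j)}|\le(\eps q^k)^j$ for $j\le p$. The functions $v_k:=\phi_kg$, extended by zero to $\mR$, satisfy
\begin{equation}
\label{mass}
 \sum_k\|v_k\|^2\le\|g\|^2+\sum_k\|g\|_{Z_k}^2\le q\|g\|^2 .
\end{equation}
By (\ref{derivs}) and the Leibniz rule,
\[
 \|v_k^{(p)}\|\le(8p+20)q^{(k+1)p}\beta_k,\qquad
 \beta_k^2:=[g]_{q^k}^2+\|g\|^2_{[s_k,s_{k-2}]},\qquad
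 \sum_k\beta_k^2\le(C_\eps+2)\|g\|^2 .
\]
Write $v_k=v_k^-+v_k^+$, where the Fourier transforms of the two terms are supported in $|\omega|\le q^{k+2}$ and $|\omega|\ge q^{k+2}$, respectively. Since $\|(v_k^+)'\|\le q^{(k+2)(1-p)}\|v_k^{(p)}\|$, the choice (\ref{p}) gives
\begin{equation}
\label{high}
 \sum_kq^{-2(k+2)}\|(v_k^+)'\|^2\le\eps^2\|g\|^2 .
\end{equation}

\smallskip
\emph{Step 2: a piecewise uniform partition.}
Let $0<y\le\pi/2$, and consider the cells $I$ of the lattice $h_k\mathbb Z$ with $h_k:=2y/q^{k+2}$. The cell means $b_I$ of $v_k^-$ are samples of a moving average whose spectrum lies in $[-\pi/h_k,\pi/h_k]$. By Parseval's identity in the sampling theorem,
\[
 h_k\sum_I|b_I|^2=\frac1{2\pi}\int_\mR\sinc^2(\omega h_k/2)\,|\wh{v_k^-}(i\omega)|^2\,\rd\omega\ge\sinc^2y\,\|v_k^-\|^2 .
\]
Thus $\sum_IV(v_k^-,I)\le\varphi(y)\|v_k\|^2$. The Poincar\'e inequality gives $\sum_IV(v_k^+,I)\le(h_k/\pi)^2\|(v_k^+)'\|^2$.

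Partition $J_k$ by this lattice for each $|k|\le k_0:=\lceil2\log_q(d\rho)\rceil$. As $g=v_k$ on $J_k$, the relations (\ref{mass}), (\ref{high}) and Minkowski's inequality bound the sum of $V(g,\cdot)$ over all these cells by
\[
 \big(\sqrt{q\varphi(y)}+\eps y\big)^2\|g\|^2 .
\]
To count the cells, note that the rectangles $(0,q^k]\times J_k$ do not overlap and that $J_k\subset[0,S(q^{k-2})]$. Therefore,
\[
 \sum_{|k|\le k_0}q^k|J_k|\le\int_0^{q^{k_0}}S\big(q^{-2}\max(\Omega,q^{-k_0})\big)\,\rd\Omega\le q^4L+O(\ell),
\]
and there are at most $\sum_{|k|\le k_0}(|J_k|/h_k+2)\le(q^6L+O(\ell))/(2y)$ cells.

Two end intervals remain, $[0,c_{k_0}]$ and $[c_{-k_0-1},+\infty)$, where $c_{k_0}=O(1/(d\rho))$ and $c_{-k_0-1}\ge(d\rho)^2$. By (\ref{sector}), $\tau^*(\omega)=O(d\rho\min(\omega^{-2},\omega^{-1/2}))$. The same bound holds for $\vartheta$ in (\ref{w}), and so
\[
 w(t)=O\big(\min((d\rho/t)^{1/2},(d\rho/t)^2)\big).
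\]
The integral of $w$ over the end intervals is thus $O(1)$. Divide them into $O(1/y)$ cells with $\int_Iw\le\eps y$. By (\ref{bern}) and (\ref{hardy}), these cells contribute at most $C\eps^2y^2\|g\|^2$.

In view of (\ref{pure}), the following holds far enough along the sequence. For every $g$ and every $y\in(0,\pi/2]$, there is a partition of $[0,+\infty)$ with
\begin{equation}
\label{partition}
 \text{at most }\ \frac{q^7L}{2y}\ \text{ cells}\qquad\text{and}\qquad
 \sum_IV(g,I)\le(1+C\eps)\varphi(y)\|g\|^2 .
\end{equation}

\smallskip
\emph{Step 3: the upper bound for all $N$.}
Put $y:=q^7L/(2N)$. If $y\le y_*$, then (\ref{partition}) gives $\cR_N\le(1+C\eps)\Psi(y)$.

If $y>y_*$, take the partition (\ref{partition}) for $y_*$ and refine it to exactly $N_*:=\lceil q^7L/(2y_*)\rceil>N$ cells. The nonnegative numbers $\|g\|_I^2-V(g,I)$ add up to at least $(\sinc^2y_*-C\eps)\|g\|^2$. For $N\ge3$, some $N-2$ cyclically consecutive cells carry at least a fraction $(N-2)/N_*$ of this sum. Keep those cells and merge the others into at most two intervals. This yields
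\[
 \cR_N\le1-\frac{N-2}{N_*}\sinc^2y_*+C\eps\le\Psi(y)+C\eps+\frac CL,
\]
which is also valid for $N\le2$ because $\cR_N\le1$. Here, $\Psi(y)\ge\Psi(y_*)>0$. In both cases, therefore, we eventually have $\cR_N\le(1+C\eps)\Psi(L/(2N))$ for all $N$.

\smallskip
\emph{Step 4: oscillations which last until the group delay.}
Let $\nu>0$ and $s:=\tau(\nu)$ satisfy $\nu s\ge R_1$, where $R_1=R_1(\eps,\zeta)\ge4$ will be large. Put $J:=[s/q,s]$ and $v(t):=\re^{i\nu t}\mathbf 1_J(t)$. We have
\[
 \overline{\Theta(i\omega)}=\overline{\Theta(i\nu)}\exp\Big(i\int_\nu^\omega\tau\Big).
\]
The function $\re^{is(\omega-\nu)}\wh v(i\omega)$ is the transform of a function supported in $t\le0$, and is annihilated by $\Pi$. Substitute $\omega=\nu+x/s$. Then $|\wh v(i\omega)|\le2s/|x|$, and the second inequality in (\ref{sector}) gives $\int_\nu^\omega\tau-x=O(x^2/(\nu s))$ for $|x|\le\nu s/2$. Hence, by (\ref{dist}),
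\begin{equation}
\label{near}
 \dist(v,\cE)^2=O\Big(s\int_0^{\sqrt{\nu s}}\frac{x^2\,\rd x}{(\nu s)^2}+s\int_{\sqrt{\nu s}}^{+\infty}\frac{\rd x}{x^2}\Big)
 =O\Big(\frac s{\sqrt{R_1}}\Big),
\end{equation}
with a constant independent of $R_1$.

Fix a smooth probability density $\eta$ supported in $(0,1)$, and put
\[
 \delta:=\eps|J|,\qquad \gamma(u):=\re^{-i\nu u}\eta(u/\delta)/\delta,\qquad f:=(Pv)\star\gamma\in\cE .
\]
Then $\|f\|^2\le|J|$. On $J':=[s/q,s-\delta]$, we have $f(t)=\re^{i\nu t}+\xi(t)$, where $\xi:=(Pv-v)\star\gamma$. Moreover, $\|\gamma\|\le C\delta^{-1/2}$, $\|\gamma'\|\le C(\nu+1/\delta)\delta^{-1/2}$ and $\delta=\eps^2s/q$. By (\ref{star}) and (\ref{near}), we can choose $R_1$ so that $|\xi|\le\eps$ and $|\xi'|\le\eps\nu$. For every interval $I\subset J'$, it follows that $V(\xi,I)\le\eps^2|I|\min(1,\nu^2|I|^2)$. The triangle inequality and (\ref{pure}) then give
\begin{equation}
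\label{local}
 \nu V(f,I)\ge2(1-C\eps)H(\nu|I|/2).
\end{equation}

\smallskip
\emph{Step 5: the lower bound for all $N$.}
For each integer $k$ with $q^k\le\max\tau$, let $\nu_k$ be the largest $\nu\ge0$ with $\tau(\nu)=q^k$, and now put $J_k:=[q^{k-1},q^k]$. Computing the area (\ref{L}) by horizontal slices shows that
\[
 L/q\le\sum_k\nu_k|J_k|\le L .
\]
Retain only those $k$ for which $\nu_kq^k\ge R_1$. By (\ref{sector}), $q^k\le2d/\zeta$ and $\nu_kq^k\le\sqrt{2d\rho q^k}/\zeta$. Hence the indices with $q^k\le1/(d\rho)$ contribute $O(1)$ to the sum, and there are $O(\ell)$ other indices. It follows that the discarded terms add up to $O(\ell)$, and the same inequalities show that the number of retained indices is $r=O(\ell)$.

For each retained $k$, Step 4 with $\nu=\nu_k$ provides a function $f_k$ and an interval $J_k'\subset J_k$. Realise the family $(\sqrt{\nu_k}f_k)_k$ by Lemma~\ref{real}, and take $T:=\max\tau$. This system does not depend on $N$. Far enough along the sequence,
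\[
 \|g\|^2\le L,\qquad L':=\sum_k\nu_k|J_k'|\ge(1-3\eps)L,\qquad r\le\eps^2L .
\]

The reflected evaluation times of a method of cost at most $N$ cut the intervals $J_k'$ into $\mathcal N$ pieces, where $\bE\mathcal N\le N+r$. The numbers $\nu_k|I|/2$ associated with the pieces $I\subset J_k'$ add up to $L'/2$. By convexity of $H$, the corresponding values of $2H$ add up to at least $2\mathcal NH(L'/(2\mathcal N))=L'\Psi(L'/(2\mathcal N))$. This is a convex nonincreasing function of $\mathcal N$. From (\ref{cells}), (\ref{local}) and Jensen's inequality, we conclude that
\[
 \frac{\bE|\sqrt M(X_T-\wh X)|^2}{\|g\|^2}\ge(1-C\eps)\,\Psi\Big(\frac{L'}{2(N+r)}\Big).
\]
If $N\ge\eps L$, then $N+r\le qN$. If $N<\eps L$, then $N+r\le2\eps L$, and $\Psi(y)\ge1-1/y$ makes the right-hand side at least $1-C\eps$. In either case, the relative error is at least $(1-C\eps)\Psi(L/(2N))$.

\smallskip
Since $\eps$ is arbitrary, Steps 3 and 5 prove the first relation in (\ref{law}). The upper bound holds for every system, and the lower bound holds for one system and all $N$. The second relation therefore follows from (\ref{third}) and $\Psi(y)\sim y^2/3$ as $y\to0$.
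\end{proof}

The two branches of (\ref{Psi}) reflect two ways of spending the observations. For $N\ge L/(2y_*)\approx0.429L$, the constructed grid keeps the product of the stepsize and the highest local frequency close to $L/N$ throughout. For smaller $N$, it holds this product at $2y_*$, or about $2.7$ steps per period, on part of the time interval and leaves the rest unresolved.

\section{Illustrative examples}
\label{examples}

\emph{Real spectrum.} Let $A$ have $n$ distinct negative eigenvalues, or be a single Jordan block describing a cascade of $n$ identical first-order lags. Then $L=\pi n$, and by (\ref{two}), the worst-case number of steps needed for a small relative root-mean-square error $\eps$ is of order $n/\eps$, whatever the eigenvalues are. If $\rho=\re^{o(n)}$, Theorem~\ref{th:sinc} gives $\kappa(A)\sim\pi^2n^2/12$ and, with the numerical constants rounded,
\[
 \cR_N(A)\sim\begin{cases}
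 1-0.4613\,N/n,&N\le1.3477\,n,\\[1mm]
 1-\sinc^2\big(\pi n/(2N)\big),&N\ge1.3477\,n .
 \end{cases}
\]

\emph{A damped string.} Let the eigenvalues be $-1\pm ij$ for $j=1,\dots,n/2$. Then $\tau\le2+2\pi$, and $\tau$ decreases beyond $n/2$, so that $L\le(1+2\pi)n$. Although the right-hand side of (\ref{Lbounds}) is of order $n^2$, the modes share the grid points, and the order $n/\eps$ is again necessary and sufficient.

\emph{Exponential stiffness.} Let $A:=-\mathrm{diag}(a_1,\dots,a_n)$ with $a_j:=441^j$, and write $g(t)=\sum_jb_j\sqrt{2a_j}\,\re^{-a_jt}$. The Gram matrix of these normalised exponentials has off-diagonal entries at most $2\cdot21^{-|j-k|}$, whose sum in each row is at most $1/5$. Hence $\|g\|^2\ge\frac45\sum_j|b_j|^2$. By subadditivity of $x\mapsto x^{2/3}$ and H\"older's inequality,
\[
 \Big(\int_0^{+\infty}|g'|^{2/3}\Big)^3\le\frac{27}4\Big(\sum_j|b_j|^{2/3}\Big)^3\le\frac{27}4n^2\sum_j|b_j|^2 .
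\]
Therefore, $\kappa(A)\le\frac{45}{64}n^2$, and $\frac{45}{64}<\frac{\pi^2}{12}$. The second relation in (\ref{law}) thus fails if $\re^{o(d)}$ in (\ref{hyp}) is replaced with $\re^{O(d)}$.

\emph{A lightly damped mode.} Let the roots be $-1$, with multiplicity $d-2$, and $\lambda,\overline\lambda=-a\pm i$, where $a:=d^{-2}$. Then $\rho\le\sqrt2$, and (\ref{Lbounds}) gives $L\le(2+o(1))/a$. Realising the single function $\re^{\lambda t}$ shows that $\kappa(A)\ge9|\lambda|^2/(16a^2)$. Hence $\liminf\kappa(A)/L^2\ge9/64>1/12$, so the sector condition cannot be omitted either.

\section{Conclusion}
\label{conc}

For stable linear SDEs with additive noise, the worst-case terminal accuracy obtainable by grid optimisation is governed by one spectral quantity $L$. The relative mean-square error is of order $\min(1,L^2/N^2)$, with absolute constants, for deterministic and adaptive sampling alike. For sectorial systems of high order and subexponential stiffness, it is asymptotically equal to $\Psi(L/(2N))$, whose $N^{-2}$ tail is the worst case of the $1/3$ power law. These statements concern the least favourable dispersion matrix, weight and horizon, and a particular system may be much easier. The best absolute constants in (\ref{two}) remain to be found.

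\end{document}
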